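# The Minimax Cost of an Unknown Local Prior in Multivariate Global-Local Small Area Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A global-local model for small area means requires a prior for the local variances, and the best choice depends on the population. We ask how much is lost when this prior is entirely unknown. The loss is measured by the regret, the total mean squared error over $m$ areas in excess of that of the Bayes rule which knows the true model. The local prior may be any distribution on $[0,\infty)$. Suppose that the sampling covariance matrices have eigenvalues bounded above and below, that the unknown global matrix has bounded condition number, and that the unknown regression means are bounded. For fixed numbers $k$ of responses and $p$ of covariates, we prove that the minimax regret lies between constant multiples of $(\log m)^2$ and $(\log m)^2(\log\log m)^2$. The upper bound is polynomial in $k$ and $p$. In the spherical model, where the local prior is the only unknown, the exact order is $(\log m)^{3/2}(k+\log m)^{1/2}$, uniformly in $k\le m$.

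## 1. Introduction

Area-level models improve noisy survey estimates by shrinking them toward a regression surface. The right amount of shrinkage depends on the distribution of the random effects. Fay and Herriot [1] took this distribution to be normal. Datta et al. [2] questioned whether random effects are always needed, and Datta and Mandal [3] added a point mass at zero. Tang et al. [4] gave each area its own local variance, which leads to the global-local (GL) priors. Ghosh et al. [5] extended this model to vector responses, with a covariance matrix as the global parameter. A spatial version is given by Nishina et al. [6].

These developments leave the analyst with a choice of local prior. In the simulations of [5], polynomial tails do better when small and large effects are well separated, and exponential tails do better when many effects are intermediate. The authors choose among five priors by the deviance information criterion. Kawano et al. [7] study data thinning as another way of comparing small area models. Such comparisons are confined to a list of candidates, and they do not tell us how far the chosen estimator is from the one based on the correct local prior.

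Our aim is to determine how closely that estimator can be approached when nothing is known about the local prior. We work in the model of [5], with unequal sampling covariance matrices, an unknown global matrix and unknown regression coefficients. These three ingredients satisfy boundedness conditions, while the local prior is unrestricted. In fixed dimension, the smallest attainable excess error, summed over all $m$ areas, is $(\log m)^2$ up to a factor $(\log\log m)^2$. In the spherical model we remove this factor and find the exact dependence on the number of responses. The lower bounds already hold for local priors supported on $[1,2]$. Thus sparsity and heavy tails add almost nothing to the worst-case cost of learning the prior.

Section 2 introduces the model and states the general result. Section 3 gives the inequality that converts estimates of marginal densities into estimates of shrinkage. Section 4 treats the spherical model, and Section 5 contains final remarks. Proofs are in the Appendix.

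The closest earlier work is on nonparametric empirical Bayes estimation. Jiang and Zhang [8] obtained a total regret of order $(\log m)^5$ for bounded univariate means. Saha and Guntuboyina [9] and Soloff et al. [10] treated vector responses, the latter with unequal covariance matrices. Their power of $\log m$ grows with the dimension, and these polylogarithmic bounds need light tails. Polyanskiy and Wu [11] proved a lower bound of order $(\log m)^2$ over all sub-Gaussian priors. Chen and Wu [12] sharpened the upper bounds for compactly supported and light-tailed priors by means of weighted polynomial inequalities. Heavy tails can be costly: in the Poisson model, moment conditions alone lead to polynomial regret (Shen and Wu [13]). Learning a normal scale mixture from the data is the basis of the adaptive shrinkage of Stephens [14], and Han et al. [15] give entropy bounds for scale mixtures with scales in a compact interval. We know of no earlier determination of the minimax regret over normal scale mixtures, even for one response.

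## 2. The Hierarchical Model

For independent areas $i=1,\dots,m$, let

$$
\begin{gathered}
y_i=\theta_i+e_i,\qquad \theta_i=Bx_i+u_i,\qquad e_i\sim N_k(0,V_i),\\
u_i\mid\lambda_i^2\sim N_k(0,\lambda_i^2\Sigma),\qquad \lambda_i^2\sim G,
\end{gathered}\tag{1}
$$

with $e_i$ independent of $(u_i,\lambda_i^2)$. The matrices $V_i$ and the covariates $x_i\in\mathbb R^p$ are known. The unknown parameter is $\eta=(G,\Sigma,B)$, where $G$ is any probability distribution on $[0,\infty)$. For a known constant $b\ge1$, we assume

$$
I\preceq V_i\preceq bI,\qquad I\preceq\Sigma\preceq bI,\qquad |Bx_i|\le b\sqrt k, \tag{2}
$$

where $|\cdot|$ is the Euclidean norm. After a change of units, the first condition is the one imposed in [5]. A scalar factor can be moved from $\Sigma$ to $G$, so the second restricts only the condition number of $\Sigma$, as in Remark 1 of [5]. The overall scale of the random effects is free.

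Write $\phi(\cdot;\Gamma)$ for the $N_k(0,\Gamma)$ density. The marginal density of $y_i$ is

$$
f_i(y)=\int\phi(y-Bx_i;V_i+s\Sigma)\,dG(s).
$$

With the shrinkage factor $S_i=V_i(V_i+\lambda_i^2\Sigma)^{-1}$, the Bayes rule for known $\eta$ is

$$
\theta_i^*=y_i-E(S_i\mid y_i)(y_i-Bx_i)=y_i+V_i\frac{\nabla f_i(y_i)}{f_i(y_i)} .
$$

Its mean squared error is at most $\operatorname{tr}V_i$, whether or not $G$ has any moments.

**Definition 1.** The regret of an estimator $\hat\theta=\hat\theta(y_1,\dots,y_m)$ is

$$
\operatorname{Reg}(\hat\theta,\eta)=\sum_{i=1}^m\left(E_\eta|\hat\theta_i-\theta_i|^2-E_\eta|\theta_i^*-\theta_i|^2\right)=\sum_{i=1}^mE_\eta|\hat\theta_i-\theta_i^*|^2 .
$$

Divided by $mk$, this is the excess in the expected average squared deviation, one of the criteria used in [5]. Throughout, we write

$$
L=\log m,\qquad A=k+\log m .
$$

**Theorem 1.** *There are positive constants $c,C,m_0$, depending only on $b$, with the following property. For $m\ge m_0$, all $k$ and $p$, all covariates, and all $V_1,\dots,V_m$ satisfying (2),*

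$$
cL^2\le\inf_{\hat\theta}\sup_\eta\operatorname{Reg}(\hat\theta,\eta)\le C\,k(k+p)\,A^2(\log A)^2 .
$$

*The supremum is over all $G$ and all $(\Sigma,B)$ satisfying (2). The lower bound remains true if $\Sigma$ and $B$ are known and $G$ is supported on $[1,2]$.*

The proof is in Appendix A.1. We illustrate the result for fixed $k$ and $p$.

**Example 1.** The supremum includes the normal, Laplace, horseshoe, Strawderman–Berger and normal-exponential-gamma models of [5], at every global scale. It also includes the spike-and-slab model of [3], at every sparsity level. A single estimator has regret $O\{(\log m)^2(\log\log m)^2\}$ under all of them, even when the scale and the sparsity change with $m$.

**Example 2.** Let $m_1=mG([1,\infty))$ be the expected number of areas with a sizable local variance. Even if $\lambda_i^2\ge1$ is revealed, the posterior covariance matrix of $\theta_i$ is at least $I/2$. Hence the total risk of $\theta^*$ is at least $km_1/2$. The ratio of the risk of our estimator to that of $\theta^*$ therefore tends to one whenever $m_1/\{(\log m)^2(\log\log m)^2\}\to\infty$.

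## 3. From Marginal Densities to Shrinkage

The Bayes rule depends on the score $\nabla f_i/f_i$, whereas general estimation theory controls $f_i$ in Hellinger distance. The next theorem connects the two. We interpret the score of the zero function as zero.

**Theorem 2.** *Let $K\ge1$ and $m\ge3$. There are a constant $C$, depending only on $K$, and a number $\omega\le C\sqrt A$, depending only on $K$ and $A$, with the following property. Let $f$ and $g$ be convolutions of $N_k(0,I)$ with nonnegative measures of mass at most one. Let $E\subset\{|y|\le K\sqrt A\}$ be measurable, and let $E^+$ be its $\sqrt A$-neighborhood. If $T$ denotes projection onto the centered ball of radius $\omega$, then*

$$
\int_E\left|\frac{\nabla f}{f}-T\Big(\frac{\nabla g}{g}\Big)\right|^2f\le CA(\log A)^2\left\{\int_{E^+}(\sqrt f-\sqrt g)^2+e^{-3A}\right\}.
$$

The proof is in Appendix A.2. In fixed dimension, the factor $L(\log L)^2$ takes the place of the cubic logarithmic factor of Jiang and Zhang [8]. Chen and Wu [12] have a smaller factor for compactly supported priors, and the idea of passing through a weighted polynomial inequality is theirs. Theorem 2 places no condition on the mixing measures, and it is local. We can therefore apply it on shells of increasing radius, where rescaling makes the factor decrease geometrically. This is why the tail of $G$ does not matter.

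The polynomial inequality that we use is free of the dimension. Write $\|h\|_w^2=\int|h|^2w$.

**Lemma 1.** *Let $w=e^{-U}$ be a weight on $\mathbb R^k$ with finite moments of all orders, where $U$ is Lipschitz with constant $M$. Every polynomial $P$ of total degree less than $2^J$ satisfies $\|\nabla P\|_w\le JM\|P\|_w$.*

Logarithmic growth in the degree is known for the weight $e^{-|x|}$ on the line (Nevai and Totik [16]). Our proof uses the classical dyadic decomposition of a triangular matrix (see Kwapień and Pełczyński [17]).

## 4. The Spherical Model

We call (1) spherical when $V_i=\Sigma=I$ and $B$ is known. The local prior is still arbitrary.

**Theorem 3.** *There are universal positive constants $c,C,m_0$ such that, in the spherical model with $m\ge m_0$ and $1\le k\le m$,*

$$
c\,L^{3/2}\sqrt{k+L}\le\inf_{\hat\theta}\sup_G\operatorname{Reg}(\hat\theta,G)\le C\,L^{3/2}\sqrt{k+L}.
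$$

*The lower bound remains true if $G$ is supported on $[1,2]$.*

The proof is in Appendix A.3.

**Remark 1.** The rate changes when $k$ is of order $\log m$. Below this point it is $(\log m)^2$, as for a single response. Above it, the rate is $\sqrt k(\log m)^{3/2}$.

**Remark 2.** The estimator is explicit. On each of a sequence of intervals of radii, a histogram supplies a weight function, and the radial density is expanded in the orthonormal polynomials of that weight. Its variance involves only the derivatives of the individual basis polynomials. These satisfy an analogue of Lemma 1 without the factor $J$, and so no power of $\log\log m$ appears.

## 5. Final Remarks

Under (1) and (2), the local prior does not have to be chosen. In fixed dimension it can be learned at a total cost of about $(\log m)^2$, and no method has a worst-case cost of smaller order than $(\log m)^2$. The lower bound applies in particular to every method that selects or averages local priors.

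Some questions remain. We have not removed the factor $(\log\log m)^2$ from Theorem 1, and we do not claim that its dependence on $k$ and $p$ is optimal. The estimator in that theorem is built from hypothesis tests and is not intended for routine computation. It would be useful to know whether a nonparametric hyperprior on $G$, added to the Gibbs sampler of [5], attains the same rate. Finally, our risks are averages under (1), and the results make no claim for random effects that are not normal scale mixtures.

## Appendix A

The constants $c$ and $C$ may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ when also $v\lesssim u$.

### Appendix A.1. Proof of Theorem 1

Here constants depend only on $b$. Steps 1–4 prove the upper bound.

**Step 1. Shells.** Let $K$ be a large constant, $r_j=2^j\sqrt A$ and $J=\lceil2A\rceil$. Partition $\mathbb R^k$ into

$$
E_0=\{|y|\le Kr_0\},\quad E_j=\{Kr_{j-1}<|y|\le Kr_j\}\ \ (1\le j\le J),\quad E_{J+1}=\{|y|>Kr_J\}.
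$$

Let $E_j^+$ be the $r_j$-neighborhood of $E_j$. Write $f_i=f_{ij}+\tilde f_{ij}$, where $f_{ij}$ collects the components with $1+s\ge4^j$. Then $f_{ij}$ is the convolution of $N_k(0,4^jI)$ with a measure of mass at most one, and $\tilde f_{i0}=0$.

For $j\ge1$, each component of $\tilde f_{ij}$ has covariance between $I$ and $b4^jI$, and its mean is at distance at least $(K/2-1-b)r_j$ from $E_j^+$. Since $k\le A$, we can fix $K$ so that each such component gives $E_j^+$ probability at most $e^{-8A}$.

For any vector $t$, the expression $|\nabla f-tf|^2/f$ is convex and homogeneous in $(f,\nabla f)$, hence subadditive over mixtures. Together with the Cauchy–Schwarz inequality, this gives

$$
\int_{E_j^+}\tilde f_{ij}\le e^{-8A},\qquad\int_{E_j^+}\frac{|\nabla\tilde f_{ij}|^2}{\tilde f_{ij}}\le2ke^{-4A}. \tag{A1}
$$

**Step 2. Approximation in low dimension.** Fix $j\le J$ and $(\Sigma,B)$. Put $\mathbb B_j=\{|y|\le(K+1)r_j\}$ and $\phi_{i,s}(y)=\phi(y-Bx_i;V_i+s\Sigma)$. We claim that, for all $s\ge0$ and $y\in\mathbb B_j$,

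$$
\Big|\phi_{i,s}(y)-\sum_{l=1}^{D_j}c_l(s)\psi_{il}(y)\Big|\le\Delta_i(y),\qquad\int_{\mathbb B_j}\Delta_i\le e^{-3A}, \tag{A2}
$$

for suitable functions $\psi_{il}$ and $\Delta_i$. Here $D_j\lesssim(j+1)A$, and the bounded functions $c_l$ do not depend on $i$.

For $s_*\ge0$, the function $s\mapsto\phi_{i,s}(y)$ is analytic on the complex disc $|s-s_*|\le(b^{-1}+s_*)/2$. If $v_1,\dots,v_k\in[b^{-1},b]$ are the eigenvalues of $\Sigma^{-1}V_i$, then on this disc

$$
\int|\phi_{i,s}|=\prod_l\left\{\frac{|v_l+s|}{\operatorname{Re}(v_l+s)}\right\}^{1/2}\le2^{k/2}.
$$

On the concentric disc of half the radius, the Taylor remainder after degree $N$ is at most $2^{-N}$ times the mean of $|\phi_{i,s}(y)|$ over the outer circle. With $S=4^{j+1}b$, the interval $[0,S]$ is covered by $O(j+1)$ of the smaller discs.

For $s>S$, write $\phi_{i,s}=(S/s)^{k/2}\Psi_i(1/s)$, where

$$
\Psi_i(z)=(2\pi S)^{-k/2}\det(\Sigma+zV_i)^{-1/2}\exp\left\{-\tfrac z2(y-Bx_i)^\top(\Sigma+zV_i)^{-1}(y-Bx_i)\right\}.
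$$

This function is analytic on $|z|\le2/S$. There $|\Psi_i|\le S^{-k/2}e^{CA}$ for $y\in\mathbb B_j$, and $\mathbb B_j$ has volume at most $S^{k/2}e^{CA}$. The same remainder bound applies on $|z|\le1/S$. Taking $N$ to be a large multiple of $A$ proves (A2).

**Step 3. Estimation of the marginals.** We use the following theorem of Le Cam and Birgé (see [18]). For product laws, put $d^2(P,Q)=\sum_i\int(\sqrt{dP_i}-\sqrt{dQ_i})^2$. Let $\mathcal P$ be a family of product laws and $D\ge1$. Suppose that, for every $\epsilon>0$, no ball of radius $2\epsilon$ contains more than $e^D$ members of $\mathcal P$ at mutual distances exceeding $\epsilon$. Then some estimator $\hat P$, with finitely many values in $\mathcal P$, satisfies

$$
E_Pd^2(P,\hat P)\lesssim D+\inf_{Q\in\mathcal P}d^2(P,Q)
$$

for every product law $P$.

Assign the areas to two groups by independent fair coins. Record $y_i$ if area $i$ is in the first group and $y_i\in\mathbb B_j$, and record a symbol $*$ otherwise. The records are independent, and the $i$th has density $f_i/2$ on $\mathbb B_j$.

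For fixed $(\Sigma,B)$, consider as $G$ varies the laws with densities

$$
\tfrac12\Big\{\sum_l\Big(\int c_l\,dG\Big)\psi_{il}+\Delta_i\Big\}\quad\text{on }\mathbb B_j,
$$

and with the remaining mass at $*$. By (A2), these are probability laws within $L^1$ distance $2e^{-3A}$ of the laws of the records. The resulting $m$-tuples of marginal laws form a bounded convex set $\mathcal C$ of dimension at most $D_j$.

The intersection $\mathcal K$ of $\mathcal C$ with a ball of radius $2\epsilon$ is convex, because $d^2$ is convex in the marginals. For the same reason, if $Q\in\mathcal K$, the set $Q+(\mathcal K-Q)/64\subset\mathcal K$ lies within distance $\epsilon/2$ of $Q$. These sets are disjoint for points more than $\epsilon$ apart. Comparing volumes in the affine hull of $\mathcal K$ shows that there are at most $64^{D_j}$ such points.

Next take an $e^{-3A}$-net of the allowed $(\Sigma,B)$ in the distance $\|\Sigma-\Sigma'\|_{\rm op}+\max_i|(B-B')x_i|$. Its log-cardinality is $O\{k(k+p)A\}$. Moving to the net changes each normal component by $O(ke^{-6A})$ in squared Hellinger distance, uniformly in $s$.

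Apply the theorem to the union of the sets $\mathcal C$ over the net. We obtain an estimate of $\eta$ whose marginals $g_i^{(j)}$ satisfy

$$
E\sum_{i=1}^m\int_{\mathbb B_j}\Big(\sqrt{f_i}-\sqrt{g_i^{(j)}}\Big)^2\lesssim\{j+k(k+p)\}A. \tag{A3}
$$

The sum runs over the areas of both groups. The second group yields another estimate with the same property.

**Step 4. The estimator.** For area $i$, use the estimates computed from the group that does not contain $i$. Given the coins, they are independent of $y_i$. The bound (A3) still holds, with a doubled constant.

Let $g_{ij}$ be the part of $g_i^{(j)}$ with $1+s\ge4^j$. On $E_j$, $j\le J$, let $t_i(y)$ be the projection of $\nabla g_{ij}/g_{ij}$ onto the ball of radius $2^{-j}\omega$, with $\omega$ from Theorem 2. On $E_{J+1}$, put $t_i=0$. Define

$$
\hat\theta_i=y_i+V_it_i(y_i).
$$

For $j\le J$, subadditivity, (A1) and Theorem 2, applied after rescaling by $2^j$, give

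$$
\int_{E_j}\Big|t_i-\frac{\nabla f_i}{f_i}\Big|^2f_i\lesssim4^{-j}A(\log A)^2\left\{\int_{\mathbb B_j}\Big(\sqrt{f_i}-\sqrt{g_i^{(j)}}\Big)^2+e^{-3A}\right\}+e^{-3A}.
$$

Here (A1), for both the true and the estimated marginals, has also been used to replace $f_{ij},g_{ij}$ by $f_i,g_i^{(j)}$ on $E_j^+\subset\mathbb B_j$.

On $E_{J+1}$, the same integral is at most $k4^{-J-1}+2ke^{-4A}$, since the Fisher information of $f_{i,J+1}$ is at most $k4^{-J-1}$. Sum over $i$ and $j$, and use (A3) and $mk\le e^A$:

$$
\operatorname{Reg}(\hat\theta,\eta)\lesssim1+A^2(\log A)^2\sum_{j\ge0}4^{-j}\{j+k(k+p)\}.
$$

Averaging $\hat\theta$ over the coins can only reduce the regret. This proves the upper bound.

The lower bound is the case $n=m$, $s_0=1$ of the next lemma. Its scheme, a linearization followed by Assouad's argument on orthogonal perturbations, follows Polyanskiy and Wu [11]. Our perturbations must in addition stay within the scale mixtures.

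**Lemma A1.** *There is a constant $c_1\in(0,1/2]$ with the following property. Consider $n\ge n_0(b)$ areas, with $(\Sigma,B)$ known and (2) satisfied. Let $s_0\in[1,2]$, $N=\lfloor c_1\log n\rfloor$ and $\epsilon=\frac1{14}\sqrt{N/(N+k)}$. Then there is a finite family of distributions on $[s_0,s_0+\epsilon]$ over which every estimator has average regret at least $cN^2$.*

**Proof.** We may take $B=0$. Put $\Gamma_i=V_i+s_0\Sigma$, $\gamma_i=\phi(\cdot;\Gamma_i)$ and $\ell_{i,t}=\phi(\cdot;\Gamma_i+t\Sigma)/\gamma_i$. Norms of functions indexed by $i$ are taken under $\gamma_i$.

By the heat equation, $\ell_{i,t}=\sum_jt^jH_{ij}$, where $H_{ij}$ lies in the space of Hermite polynomials of degree $2j$. The matrix $M_i=\Gamma_i^{-1/2}\Sigma\Gamma_i^{-1/2}$ has eigenvalues in $[1/(3b),1]$, and Gaussian integration gives

$$
\sum_j(tt')^j\|H_{ij}\|_2^2=\int\ell_{i,t}\ell_{i,t'}\gamma_i=\det(I-tt'M_i^2)^{-1/2}.
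$$

The coefficients on the right increase with the eigenvalues of $M_i$. Hence, for $j<2N$,

$$
\|H_{ij}\|_2^2\ge(3b)^{-2j}\prod_{l=1}^j\frac{k/2+l-1}{l}\ge\Big(\frac{1+k/N}{72b^2}\Big)^j\ge C^{-N}\epsilon^{-2j}. \tag{A4}
$$

Let $\mathcal M$ be the $N$-dimensional space of signed measures on $\{l\epsilon/(2N):1\le l\le2N\}$ whose moments of orders $0,\dots,N-1$ vanish. For $\mu\in\mathcal M$, put $h_{i,\mu}=\int\ell_{i,t}\,d\mu(t)$.

The Lagrange polynomials for the nodes $l/(2N)$ have coefficients with absolute sum at most $C^N$. Together with (A4), this gives

$$
\|\mu\|_{TV}\le C^N\max_{j<2N}\epsilon^{-j}\Big|\int t^jd\mu\Big|\le C^N\|h_{i,\mu}\|_2\quad\text{for every }i. \tag{A5}
$$

Since $h_{i,\mu}$ contains only Hermite degrees of at least $2N$, and $\Gamma_i\preceq3bI$,

$$
\|\nabla h_{i,\mu}\|_2^2\ge\frac{2N}{3b}\|h_{i,\mu}\|_2^2. \tag{A6}
$$

Choose a basis $\mu_1,\dots,\mu_N$ of $\mathcal M$ that is orthonormal for $\sum_i\|h_{i,\mu}\|_2^2$ and orthogonal for $\sum_i\|\nabla h_{i,\mu}\|_2^2$. For $\xi\in\{-1,1\}^N$, the measure

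$$
\nu_\xi=\tfrac14\sum_l(|\mu_l|+\xi_l\mu_l)
$$

is nonnegative. Its mass $\alpha$ does not depend on $\xi$. By (A5), $\alpha\le C^N/\sqrt n\le1/2$ if $c_1$ is small. Let $G_\xi$ be the translate by $s_0$ of $(1-\alpha)\delta_0+\nu_\xi$.

The corresponding marginals have the form $\gamma_i(1+g_{i,\xi})$, where

$$
1+g_{i,\xi}\ge\tfrac12,\qquad g_{i,\xi}=g_{i,0}+\tfrac14\sum_l\xi_lh_{i,\mu_l},
$$

and $g_{i,0}$ does not depend on $\xi$.

For $0\le t\le\epsilon$, we have

$$
\|\ell_{i,t}\|_8^8=\det(I+tM_i)^{-7/2}\det(I-7tM_i)^{-1/2}\le e^{Ck\epsilon^2}\le C^N,
$$

and $\|\nabla\log\ell_{i,t}\|_8\lesssim\epsilon\sqrt k\le\sqrt N$. Thus $\|g_{i,\xi}\|_4+\|\nabla g_{i,\xi}\|_4\le C^N/\sqrt n$. For small $c_1$, it follows that

$$
\sum_i\|\nabla\log(1+g_{i,\xi})-\nabla g_{i,\xi}\|_2^2\le C^N/n\le1. \tag{A7}
$$

Given an estimator, let $\hat t_i(y)=V_i^{-1}(\hat\theta_i-y)-\nabla\log\gamma_i(y)$, where $\hat\theta_i$ is evaluated with $y$ in place of $y_i$. Independence of the areas, $V_i\succeq I$ and (A7) give

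$$
\operatorname{Reg}(\hat\theta,G_\xi)\ge\tfrac12E_\xi\sum_i\|\hat t_i-\nabla\log(1+g_{i,\xi})\|_2^2\ge\tfrac14E_\xi\sum_i\|\hat t_i-\nabla g_{i,\xi}\|_2^2-1 .
$$

Project $(\hat t_i-\nabla g_{i,0})_i$ on the orthogonal vectors $(\nabla h_{i,\mu_l})_i$, and let $\hat\xi_l$ be the sign of the $l$th coefficient. By (A6), the last sum is at least $N/(24b)$ times the number of wrong signs.

If $\xi$ and $\xi'$ differ only in coordinate $l$, the Kullback–Leibler divergence between the joint laws is at most $2\sum_i\|h_{i,\mu_l}/2\|_2^2=1/2$. By Pinsker's inequality, each sign is wrong with average probability at least $1/4$. The average regret is therefore at least $cN^2$. □

### Appendix A.2. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Let $\mathcal H_j$ consist of the polynomials of degree at most $j$ that are orthogonal in $L^2(w)$ to all polynomials of lower degree. Let $\Pi_j$ be the projection on $\mathcal H_j$, acting coordinatewise on vectors.

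Take $P\in\mathcal H_j$ and $Q\in\mathcal H_l^k$. If $l\ge j$, then $\langle\nabla P,Q\rangle_w=0$. If $l<j$, integration by parts gives

$$
\langle\nabla P,Q\rangle_w=\langle P\nabla U,Q\rangle_w-\langle P,\operatorname{div}Q\rangle_w=\langle P\nabla U,Q\rangle_w .
$$

Hence every polynomial of degree less than $2^J$ satisfies

$$
\nabla P=\sum_{0\le l<j<2^J}\Pi_l\{(\Pi_jP)\nabla U\}.
$$

Sort the pairs $(l,j)$ into $J$ classes according to the highest binary digit in which they differ. Each class is a union of rectangles with disjoint sets of rows and disjoint sets of columns. By orthogonality, each class defines an operator of norm at most $\|\nabla U\|_\infty\le M$. □

**Proof of Theorem 2.** The volume of $E$ is at most $e^{CA}$. Choose $\rho=e^{-K_1A}$, $K_1\ge1$, so that $\rho\operatorname{vol}(E)\le e^{-3A}$, and put $\omega^2=2\log(1/\rho)$.

As in [8], Jensen's inequality under the posterior gives $\exp(|\nabla f/f|^2/2)\le1/f$. Consequently $|\nabla f/f|\le\omega$ where $f\ge\rho$, and $|\nabla f|^2/f\le\omega^2\rho$ elsewhere. In particular, $|\nabla f|\le\omega(f+\rho)$ everywhere. The same holds for $g$.

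Put $h=f-g$ and $H=\int_{E^+}(\sqrt f-\sqrt g)^2$. We bound the integrand in the theorem on three sets.

- Where $f<\rho$, it is at most $4\omega^2\rho$.
- Where $f\ge\rho$ and $g\notin[f/2,2f]$, it is at most $4\omega^2f\lesssim A(\sqrt f-\sqrt g)^2$.
- Elsewhere, $T$ can only reduce the error, and $\nabla f/f-\nabla g/g=(\nabla h-h\nabla f/f)/g$. The integrand is then at most $C(|\nabla h|^2+Ah^2)/(f+g+\rho)$.

Since $h^2/(f+g)\le2(\sqrt f-\sqrt g)^2$, it remains to bound $\|\nabla h\|_w^2$ for the weight

$$
w(y)=\frac{\exp\{-K_2\sqrt A\operatorname{dist}(y,E)\}}{f(y)+g(y)+\rho},
$$

where $K_2\ge3$ is chosen below. Its logarithm is Lipschitz with constant $K_2\sqrt A+2\omega$, and $\|h\|_w^2\le2H+2e^{-3A}$. Also $\int e^{-\sqrt A|y|}dy\le2^k$, so $\int w\le e^{C_1A}$ with $C_1$ independent of $K_2$.

Write $h(y)=\int e^{\mathrm i\zeta^\top y}\check h(\zeta)\,d\zeta$, where $|\check h(\zeta)|\le2\phi(\zeta;I)$. Choose $K_3$ so large that deleting the frequencies $|\zeta|>K_3\sqrt A$ changes $h$ and $\nabla h$ uniformly by at most $e^{-(C_1+3)A}$.

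In the remaining integral, replace the exponential by its Taylor polynomial of degree $N$, and call the result $P$. Since $x^N/N!\le2^{-N}e^{2x}$ for $x\ge0$, the further error in the function and its gradient is at most

$$
C\sqrt A\,2^{-N}\exp(2K_3\sqrt A|y|).
$$

Take $K_2=4K_3+3$, so that $\int\exp(4K_3\sqrt A|y|)\,w\le e^{CA}$. If $N$ is a large multiple of $A$, then $\|h-P\|_w^2+\|\nabla(h-P)\|_w^2\lesssim e^{-3A}$. Applying Lemma 1 to $P$ yields

$$
\|\nabla h\|_w^2\lesssim A(\log A)^2(H+e^{-3A}).\qquad\square
$$

### Appendix A.3. Proof of Theorem 3

We first solve a problem on one interval.

**Lemma A2.** *Fix $K\ge1$ and a known $\beta\in[-1/2,KL]$. Suppose that $m-1$ independent observations have a common law whose restriction to $[-1,1]$ has density $P(u)=(1+u)^\beta F(u)$, with $F>0$. Put $\delta=m^{-2}$ if $\beta=0$, and $\delta=0$ otherwise. Assume that*

1. *$F$ extends analytically to the disc $|u|\le2$, where $|F|\le m^K$;*
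2. *$|F'|\le KL(F+\delta)$ on $[-1,1]$;*
3. *$(\log F)''\ge-KL-|F'/F|$ on $[-1,1]$.*

*Then, for $m\ge m_0(K)$, there is an estimator $\hat t$, not depending on $F$, such that*

$$
E\int_{-1}^1(1-u^2)(\hat t-F'/F)^2P\,du\le C(K)\,L^3/m .
$$

**Proof. Step 1. Orthonormal polynomials.** Let $w=(1+u)^\beta e^{-U}$ with $|U'|\le KL$. Let $\pi_0,\pi_1,\dots$ be its orthonormal polynomials on $[-1,1]$, and put $\mathcal E(h)=\int(1-u^2)h'^2w$.

The Jacobi operator $\mathcal Jh=(1-u^2)h''+\{\beta(1-u)-2u\}h'$ maps $\pi_j$ to $-j(j+\beta+1)\pi_j$ plus a polynomial of lower degree. Integration by parts gives

$$
\mathcal E(\pi_j)=-\langle\pi_j,\mathcal J\pi_j\rangle_w+\int(1-u^2)\pi_j\pi_j'U'w\le j(j+\beta+1)+KL\sqrt{\mathcal E(\pi_j)} .
$$

Therefore

$$
\mathcal E(\pi_j)\le2j(j+\beta+1)+K^2L^2. \tag{A8}
$$

**Step 2. Low density.** For $\rho\ge m^{-2}$, we claim that

$$
\int_{\{P<\rho\}}(1-u^2)(P'/P)^2P\lesssim L\rho. \tag{A9}
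$$

Put $\Phi=\min(P,\rho)$ and $Z=(1-u^2)P'/P=\beta(1-u)+(1-u^2)F'/F$. The integral equals

$$
\int Z\Phi'=-2\beta\Phi(-1)-\int Z'\Phi .
$$

Assumption 3 gives $-Z'\le2KL+3|F'/F|$, and assumption 2 gives $|F'/F|\Phi\le2KL\rho$. This proves (A9). Assumption 2 and (A9) also imply $\int(1-u^2)(F'/F)^2P\lesssim L^2$.

**Step 3. The weight.** Form two subsamples of size $n=\lfloor(m-1)/2\rfloor$. Divide $[-1,1]$, from left to right, into $\lceil L\rceil$ equal bins $I_l$. Put $P_l=\int_{I_l}P$ and $\nu_l=\int_{I_l}(1+u)^\beta du$. Let $n_l$ be the count of the first subsample in $I_l$.

By Chernoff's bounds, there is a constant $K_0\ge1$ such that, with probability at least $1-1/m$,

$$
nP_l/2-K_0L\le n_l\le2nP_l+K_0L\quad\text{for all }l. \tag{A10}
$$

Our estimator will be bounded by $2KL$. The failure of (A10) therefore contributes $O(L^2/m)$ to its risk, and we condition on a first subsample satisfying (A10).

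Call $I_l$ *heavy* if $n_l\ge3K_0L$, and *light* otherwise. Then $nP_l\ge K_0L$ on heavy bins, and $nP_l\le8K_0L$ on light bins. Define

$$
\bar F(u)=3e^{2K}\min_l\ e^{KL\operatorname{dist}(u,I_l)}\,\frac{n_l+K_0L}{n\nu_l}.
$$

Both $\log\bar F$ and $\log(F+\delta)$ are Lipschitz with constant $KL$. In particular, $F+\delta$ varies by a factor of at most $e^{2K}$ on each bin. By (A10), $F\le\bar F$ everywhere. On heavy bins, for large $m$, we also have $F\ge\delta$, $\bar F\lesssim F$ and $|F'/F|\le2KL$.

**Step 4. Heavy bins.** Take $w=(1+u)^\beta/\bar F$, and note that $\int w\le m^C$. Let $N$ be a large multiple of $L$, and let $\Pi$ be the projection in $L^2(w)$ on polynomials of degree at most $N$.

Estimate $\langle F,\pi_j\rangle_w$ by the mean $\hat c_j$ of $(\pi_j/\bar F)1_{[-1,1]}$ over the second subsample, and put $\hat F=\sum_{j\le N}\hat c_j\pi_j$. Then $E\hat F=\Pi F$. Since $F\le\bar F$, the covariance matrix of $(\hat c_j)$ is at most $I/n$. By (A8),

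$$
E\left\{\mathcal E(\hat F-\Pi F)+L^2\|\hat F-\Pi F\|_w^2\right\}\le\frac1n\sum_{j\le N}\{\mathcal E(\pi_j)+L^2\}\lesssim\frac{L^3}{m}. \tag{A11}
$$

Let $F_N$ be the Taylor polynomial of $F$ of degree $N$. By assumption 1, $F-F_N$ and its derivative are at most $CNm^K2^{-N}$ on $[-1,1]$. Now $\Pi F-F=\Pi(F-F_N)-(F-F_N)$, and $\mathcal E(\Pi h)\lesssim L^3\|h\|_w^2$ by (A8). So (A11) also holds with $F$ in place of $\Pi F$, once $N/L$ is a large enough constant.

On heavy bins, let $\hat t$ be $\hat F'/\hat F$ clipped to $[-2KL,2KL]$, with $\hat t=0$ where $\hat F=0$. Considering separately the cases $\hat F\ge F/2$ and $\hat F<F/2$, we get

$$
(\hat t-F'/F)^2P\lesssim\{(\hat F'-F')^2+L^2(\hat F-F)^2\}\,w .
$$

The heavy bins thus contribute $O(L^3/m)$.

**Step 5. Light bins.** Here let $\hat t$ be $-\beta/(1+u)$ clipped to $[-2KL,2KL]$. Then $|\hat t-F'/F|\le|P'/P|$.

Fix a small constant $c_0\in(0,1)$. If $\beta=0$ or $l>1+c_0|\beta|$, then $(1+u)^\beta$ varies by a bounded factor on $I_l$. On such a light bin, $P\lesssim L^2/m$. By (A9), these bins together contribute $O(L^3/m)$.

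It remains to treat the bins with $l\le1+c_0|\beta|$ when $\beta\ne0$. If $\beta<0$, there is only one. If $\beta>0$ and $l\le c_0\beta$, then

$$
P_{l+1}\ge e^{-2K}(1+1/l)^\beta P_l\ge2P_l
$$

for small $c_0$. In either case the remaining light bins have total probability $O(L/m)$. On them $|\hat t-F'/F|\le3KL$, so they also contribute $O(L^3/m)$. □

**Upper bound in Theorem 3.** Take $B=0$, and put $a=k/2$, $\kappa=(1+\lambda^2)^{-1}$ and $R=|y|^2/2$. Given $\kappa$, the variable $R$ is gamma with shape $a$ and rate $\kappa$. The Bayes rule is $\{1-\bar\kappa(R)\}y$, where $\bar\kappa(R)=E(\kappa\mid R)$.

We use $\hat\theta_i=\{1-\hat\kappa(R_i)\}y_i$, with the function $\hat\kappa$ computed from the other $m-1$ areas. The regret is $2mE[R\{\hat\kappa(R)-\bar\kappa(R)\}^2]$. We split it at $R_*=A/8$.

*Small radii.* If $k\ge64L$, then $P(R\le R_*)\le P(R\le a/2)\le e^{-a/8}\le m^{-4}$. The choice $\hat\kappa=0$ contributes $O(1)$.

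If $k<64L$, put $u=R/R_*-1$. Its density is $(1+u)^{a-1}F(u)$, where

$$
F(u)=\frac{R_*^a}{\Gamma(a)}E\left[\kappa^ae^{-\kappa R_*(1+u)}\right].
$$

This function is entire and log-convex, with $F'/F=-R_*\bar\kappa$. On $|u|\le2$ it satisfies $|F|\le ae^{2R_*}$. Since $R_*\asymp L$, Lemma A2 applies with $\beta=a-1$ and a universal $K$. Take $\hat\kappa=-\hat t/R_*$. For $-1\le u\le0$,

$$
R(\hat\kappa-\bar\kappa)^2\le R_*^{-1}(1-u^2)(\hat t-F'/F)^2 .
$$

The contribution to the regret is $O(L^2)$.

*Large radii.* The density of $x=\log R$ is $Q(x)=Eq(x+\log\kappa)$, where $q(x)=\exp(ax-e^x)/\Gamma(a)\le\sqrt a$. We have $Q'/Q=a-R\bar\kappa(R)$. Put

$$
\tau=\tfrac12\sqrt{L/A},\qquad x_j=\log R_*+j\tau\ \ (j\ge0),\qquad F_j(u)=\tau Q(x_j+\tau u).
$$

Then $F_j$ is the density of $(x-x_j)/\tau$. We verify the three assumptions of Lemma A2 with $\beta=0$.

First, for real $x$ and $|v|\le2\tau\le1$,

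$$
|q(x+\mathrm iv)|\le\sqrt a\,(\cos v)^{-a}\le\sqrt a\,e^{av^2}\le m^{3/2}.
$$

Second, put $z=|e^x-a|$. Then $|q'|=zq$ and $q\le\sqrt a\exp[-z^2/\{2(a+z)\}]$. For $z\ge K\sqrt{LA}$, this gives $zq\le\sqrt a\,ze^{-z\tau/2}\le m^{-2}$, if $K$ is a large universal constant. Hence $|Q'|\le K\sqrt{LA}\,Q+m^{-2}$, which gives assumption 2.

Third,

$$
(\log Q)''=\operatorname{Var}(\kappa R\mid R)-R\bar\kappa\ge Q'/Q-a,
$$

so that $(\log F_j)''\ge-|F_j'/F_j|-L$.

On $|x-x_j|\le\tau/2$, take $\hat\kappa=(a-\hat t/\tau)/R$, with $\hat t$ from Lemma A2. Then $R(\hat\kappa-\bar\kappa)^2=(\hat t-F_j'/F_j)^2/(R\tau^2)$, and $1-u^2\ge3/4$. The large radii contribute at most

$$
C\sum_{j\ge0}\frac{e^{-j\tau}L^3}{R_*\tau^2}\lesssim\frac{L^3}{A\tau^3}\lesssim L^{3/2}\sqrt A .
$$

This proves the upper bound.

**Lower bound in Theorem 3.** Let $J=\lfloor c_2\sqrt{k/L}\rfloor$ for a small universal constant $c_2$. If $J=0$, then $k\lesssim L$, and Lemma A1 with $n=m$ suffices.

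Otherwise, put $n=\lceil2m/J\rceil+1$, so that $\sqrt m\le n\le2m+1$. For $l=1,\dots,J$, draw $G_l$ independently and uniformly from the family of Lemma A1 with $s_0=1+(l-1)/J$. Let $G=J^{-1}\sum_lG_l$. Here $N\asymp L$ and $\epsilon\le1/(2J)$. Thus the supports of the $G_l$ lie in fixed subintervals of $[1,2]$ separated by gaps of at least $1/(2J)$.

Give each area the label $l$ of the component from which its local variance is drawn. Let $\theta_i^{**}$ be the Bayes rule that knows this label as well as $G$.

The label can be guessed by finding the subinterval nearest to $|y_i|^2/k-1$. The probability of an error is at most

$$
P\{|\chi_k^2/k-1|\ge1/(12J)\}\le2e^{-ck/J^2}\le m^{-10}
$$

for small $c_2$. Each of the $J$ component Bayes rules lies on the segment from $0$ to $y_i$. Also, $\theta_i^*=E(\theta_i^{**}\mid y_i)$ is at least as close to $\theta_i^{**}$ in mean square as the rule with the guessed label. Therefore $E|\theta_i^{**}-\theta_i^*|^2\lesssim km^{-5}$.

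Now reveal all the labels to the statistician. By Markov's inequality, with probability at least $1/2$, at most $n-1$ other areas share the label $l$ of area $i$. Areas with different labels carry no information about $G_l$.

By symmetry, Lemma A1 bounds the average regret for any one area by $cN^2/n$ from below in a spherical problem with $n$ areas. The same bound holds with fewer areas. Hence, averaging also over $G$,

$$
\sum_iE|\hat\theta_i-\theta_i^{**}|^2\ge\frac{c\,mN^2}{2n}\gtrsim JL^2 .
$$

Finally, $|\hat\theta_i-\theta_i^*|^2\ge\frac12|\hat\theta_i-\theta_i^{**}|^2-|\theta_i^{**}-\theta_i^*|^2$. The average regret is therefore at least $cJL^2-Ckm^{-4}\gtrsim L^{3/2}\sqrt{k+L}$. □

## References

1. Fay, R.E.; Herriot, R.A. Estimates of income for small places: An application of James–Stein procedures to census data. *J. Am. Stat. Assoc.* **1979**, 74, 269–277.
2. Datta, G.S.; Hall, P.; Mandal, A. Model selection by testing for the presence of small-area effects, and application to area-level data. *J. Am. Stat. Assoc.* **2011**, 106, 362–374.
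3. Datta, G.S.; Mandal, A. Small area estimation with uncertain random effects. *J. Am. Stat. Assoc.* **2015**, 110, 1735–1744.
4. Tang, X.; Ghosh, M.; Ha, N.S.; Sedransk, J. Modeling random effects using global-local shrinkage priors in small area estimation. *J. Am. Stat. Assoc.* **2018**, 113, 1476–1489.
5. Ghosh, T.; Ghosh, M.; Maples, J.J.; Tang, X. Multivariate global-local priors for small area estimation. *Stats* **2022**, 5, 673–688.
6. Nishina, S.; Onizuka, T.; Hashimoto, S. Global-local shrinkage priors for modeling random effects in multivariate spatial small area estimation. arXiv:2601.14752.
7. Kawano, S.; Parker, P.A.; Li, Z.R. On data thinning for model validation in small area estimation. arXiv:2604.04141.
8. Jiang, W.; Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Stat.* **2009**, 37, 1647–1684.
9. Saha, S.; Guntuboyina, A. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Stat.* **2020**, 48, 738–762.
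10. Soloff, J.A.; Guntuboyina, A.; Sen, B. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.
11. Polyanskiy, Y.; Wu, Y. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
12. Chen, J.; Wu, Y. Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. Preprint, 2026.
13. Shen, Y.; Wu, Y. Empirical Bayes estimation: When does g-modeling beat f-modeling in theory (and in practice)? arXiv:2211.12692.
14. Stephens, M. False discovery rates: A new deal. *Biostatistics* **2017**, 18, 275–294.
15. Han, Y.; Shetty, A.; Shkrob, J. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
16.Nevai, P.; Totik, V. Weighted polynomial inequalities. *Constr. Approx.* **1986**, 2, 113–127.
17. Kwapień, S.; Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.* **1970**, 34, 43–68.
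18. Birgé, L. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Stat.* **2006**, 42, 273–325.
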